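\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}

\begin{document}
\title{Almost All Order-$k$ Markovian Protocols of Length $n$ Can Be Simulated at Shannon Capacity If and Only If $2^k=o(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an order-$k$ Markovian protocol, two parties alternately send bits, each a private function of the last $k$ bits of the transcript. First-order protocols, and almost all protocols of any fixed order, are known to be simulable over a binary symmetric channel at its Shannon capacity $C$. We determine how fast the order may grow with the length $n$. For every fixed crossover probability $0<\eps<1/2$, capacity is achievable for almost all order-$k$ protocols if and only if $2^k=o(n)$. The converse holds even with noiseless feedback and an adaptive order of speakers.

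We also determine the cost of memory below this threshold. Suppose that the protocol is uniformly random, $n/2^k$ exceeds a constant, and the order of speakers is predetermined. Then the least number of channel uses giving average error probability $2^k/n$ exceeds $n/C$ by $\sqrt{n2^k}$, up to a factor polylogarithmic in $n/2^k$. The scheme runs overlapping blocks of the protocol from guessed states and pipelines their transmissions. The converse shows that a scheme close to capacity can advance along only a few parts of the transcript at once, while the fluctuations of the noise require it to advance along many.
\end{abstract}

\section{Introduction}
Alice and Bob hold the two halves of an interactive protocol. Over a clean link they would speak in turns, one bit at a time, and produce a transcript $X_1,\ldots,X_n$. Instead they have a binary symmetric channel (BSC) in each direction. In the $j$th channel use one party sends a bit $U_j$ and the other receives
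\[
Y_j=U_j\oplus Z_j ,
\]
where the $Z_j$ are i.i.d.\ Bernoulli$(\eps)$. After $N$ uses in total, both must output the transcript. The rate is $n/N$, and the benchmark is the Shannon capacity $C=1-h(\eps)$, where $h$ is the binary entropy function. Logarithms are to base two.

Schulman \cite{Sch} proved that a positive rate is always possible, and the rate $0.0302\,C$ is achieved in \cite{BKOrS}. For $\eps\to0$, Kol and Raz \cite{KR} achieved $1-O(\sqrt{h(\eps)})$ and Haeupler \cite{Hae} achieved $1-O(\sqrt\eps)$. Haeupler and Velingker \cite{HV} obtained $1-O(h(\eps))$ for protocols with long messages. Converses were proved in \cite{KR} for small $\eps$ and in \cite{EKPS} for large alphabets. Both use protocols that do not alternate bit by bit.

Ben-Yishai, Shayevitz and Kim \cite{BSK} showed that the full capacity $C$ is achievable when each bit depends only on the preceding one. They cut the protocol into blocks, find the state at the start of each block cheaply, and code ``vertically'' across the blocks. They close by observing that this still works for most protocols of a fixed higher order. With Oshman \cite{BKOS}, they proved such a statement for families of finite-state protocols, again with a fixed number of states.

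Every protocol is Markovian of order $n$, so these results raise the question of how much memory a typical protocol can have before capacity is lost. We show that capacity is achievable for $k=\log n-\omega(1)$ and is not achievable for $k\ge\log n-O(1)$. The largest orders cover general alternating protocols, for which a gap to $C$ at every fixed $\eps$ was left open in \cite{BKOS}. The main work is to bring the converse down to the exact order at which the scheme stops working. We further show that, under a predetermined order of speakers, the redundancy is $\sqrt{n2^k}$ up to logarithmic factors. In this sense the number of states plays the role of the channel dispersion.

\section{Markovian Protocols of Growing Order}
We use the model of \cite[Example 1]{BKOS}. The positions $t=1,\ldots,n$ of the transcript are called \emph{levels}. Alice owns the odd levels and Bob the even ones. The owner of level $t$ holds a function $F_t:\{0,1\}^k\to\{0,1\}$, and
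\[
X_t=F_t(S_t),\qquad S_t=(X_{t-k},\ldots,X_{t-1}),
\]
with $X_t=0$ for $t\le0$. We call $S_t$ the \emph{state}. A pair $(t,s)$ is a \emph{cell}, and it is \emph{on the path} if $s=S_t$. Alice's functions are denoted by $F^A$, Bob's by $F^B$, and those of the levels below $t$ by $F_{<t}$.

All the bits $F_t(s)$ are independent and uniform. The \emph{error} of a scheme is the probability, over the protocol and the noise, that either party outputs a wrong transcript. Thus the error vanishes exactly when the scheme is reliable on all but a vanishing fraction of the protocols. Shared randomness is allowed, and can always be fixed without increasing the error.

In a \emph{fixed-order} scheme the speaker of each use is prescribed in advance, and only the listener sees $Y_j$. In an \emph{adaptive} scheme both parties see every $Y_j$, and the speaker of use $j$ is any function of $Y_1,\ldots,Y_{j-1}$. Every fixed-order scheme is an adaptive one. Throughout, $\eps\in(0,1/2)$ is fixed and constants may depend on it.

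\begin{theorem}\label{th:threshold}
(a) If $2^{k(n)}=o(n)$, there are fixed-order schemes with vanishing error and $N\le(1+o(1))n/C$.

(b) For every $a\ge0$ there is $\gamma>0$ such that, for all large $n$ and all $k\ge\log n-a$, every adaptive scheme with error at most $\gamma$ has $N\ge(1+\gamma)n/C$.
\end{theorem}

If $2^{k(n)}$ is not $o(n)$, then (b) applies along a subsequence. So the condition in (a) is necessary as well as sufficient.

\begin{theorem}\label{th:redundancy}
There are constants $c,c',\lambda_0>0$ with the following property. Let $k\ge1$ and $\lambda=n/2^k\ge\lambda_0$, and let $N^*$ be the least length of a fixed-order scheme with error at most $1/\lambda$. If $2^k\ge(\log\lambda)^{31}$, then
\[
\frac{c\sqrt{n2^k}}{\log\lambda}\;\le\;N^*-\frac nC\;\le\;c'\sqrt{n2^k}\,\log\lambda .
\]
For smaller $k$ the same bounds hold with $(\log\lambda)^{16}$ as the denominator on the left.
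\end{theorem}

Informally, the square root arises as follows. Two runs of the protocol from different states merge after about $2^k$ levels, so working on $b$ blocks in parallel wastes about $b2^k$ bits. With $b$ blocks, either party can get about $b$ bits ahead of the other. The noise uses up this lead once in every $b^2$ channel uses or so, which wastes about $n/b$ bits in all. The two losses balance at $b=\sqrt\lambda$.

\section{Building Blocks for the Scheme}
\subsection{Pipelined Vertical Coding}
A fixed-length code for a vertical block of $b$ bits loses on the order of $\sqrt b$ channel uses, which is too much for Theorem~\ref{th:redundancy}. We use instead the stop-feedback codes of Polyanskiy, Poor and Verd\'u \cite{PPV}, and embed the acknowledgments in the opposite transmission.

\begin{lemma}\label{le:pipe}
There is $c>0$ such that the following holds for large $b$ and $1\le J\le cb/\log b$. Suppose that each party has $J$ messages of $b$ bits, the $i$th of which depends only on its own input and the first $i-2$ messages of the other party. Then a fixed-order scheme with at most $2(J+1)b/C$ uses delivers all the messages, except with probability $b^{-20}$.
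\end{lemma}

\begin{proof}
There are $\lfloor(J+1)b/C\rfloor$ \emph{slots}, each consisting of one use in each direction. Let $g=\lceil A\log b\rceil$ for a large constant $A$. For each direction, the shared randomness provides an infinite uniform codeword for every value of every message, and a uniform \emph{marker} of $g$ bits for every slot.

A party sends successive symbols of its current codeword. Whenever it decodes a message, it pauses for $g$ slots and sends the marker of the slot in which the pause begins. After slot $j$, each party compares its last $g$ received bits with the marker of slot $j-g+1$. If they differ in at most $(\eps+1/2)g/2$ places, it declares a marker and moves on to its next message. After its last message it sends zeros, apart from markers.

The sender of a marker thus knows when the next incoming codeword begins. After slot $j$, a party decodes from the symbols of that codeword received up to slot $j-g$, with declared markers removed. A candidate codeword scores $\log(2-2\eps)$ for each agreement and $\log(2\eps)$ for each disagreement. The first candidate to reach $b+g$ is accepted. A message that is still undecoded when it is needed, or when the slots run out, is irrevocably taken to be zero.

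Consider the ideal execution, in which all messages are available in time, markers are recognized perfectly, and only true codewords are scored. Its timing depends on the noise alone. Fix a direction, and let $\nu_i$ be the number of symbols after which the $i$th true codeword reaches $b+g$. Concatenate the score increments of these symbols over $i$. Whether a slot carries such a symbol is decided by earlier noise, so the increments form an initial part of a bounded i.i.d.\ sequence with mean $C$. The partial sum at index $\nu_1+\cdots+\nu_i$ lies in $[i(b+g),i(b+g+1)]$.

By Hoeffding's maximal inequality, the first $3Jb/C$ partial sums are all within $b/8$ of their means, except with probability $2e^{-\Omega(b/J)}$. Markers and decoding delays add at most $3gJ$ slots. So if $c$ is small, then in both directions and for every $i$, the acknowledgment of message $i$ ends within $b/(4C)$ of slot $ib/C$. In particular, message $i-2$ is decoded before the opposite message $i$ begins, and all messages finish in time.

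On this event the real execution follows the ideal one unless a marker test errs or a wrong candidate reaches $b+g$. In the ideal execution each marker test errs with probability $e^{-\Omega(g)}$, because an unused marker is independent of the received bits. For a wrong candidate, $2^{\rm score}$ is a nonnegative martingale of mean one, so it reaches $2^{b+g}$ with probability at most $2^{-b-g}$. Take $A$ large, then $c$ small, and apply the union bound.
\end{proof}

Denote the messages by $A_i$ and $B_i$. They split into four conversations:
\[
A_1B_3A_5\cdots,\qquad A_2B_4A_6\cdots,\qquad B_1A_3B_5\cdots,\qquad B_2A_4B_6\cdots.
\]
Each can carry $b$ alternating binary protocols side by side. So when $4$ divides $J$, one application of the lemma advances $4b$ protocols by $J/2$ bits each. We call this an \emph{epoch}. After adding at most two dummy bits to each protocol, $4b$ protocols of length $D$ can be run in consecutive epochs with
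\begin{equation}\label{eq:epochs}
4bD/C+O(b+D\log b)
\end{equation}
channel uses.

\subsection{Correcting Failed Epochs}
When there are many epochs, a few will fail. We then use Haeupler's code for oblivious errors, in the following range of parameters.

\begin{lemma}[Haeupler \cite{Hae}]\label{le:outer}
Let $\xi>0$ be sufficiently small and let $D\ge\xi^{-4}$. Every alternating binary protocol of length $D$ has a randomized alternating binary simulation of length $D(1+O(\sqrt\xi))$ with the following guarantee. For each fixed pattern that flips at most a fraction $\xi$ of the bits, it fails with probability $2^{-\Omega(\xi D)}$.
\end{lemma}

\section{The Capacity Achieving Scheme: Overlapping Blocks}
We prove the upper bound of Theorem~\ref{th:redundancy}. Since $\sqrt{n2^k}=n/\sqrt\lambda$, it implies Theorem~\ref{th:threshold}(a). As in \cite{BSK,BKOS}, the blocks decouple because a random protocol forgets its state. Here the parties guess the initial states and let the blocks overlap.

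Put $b=\lceil\sqrt\lambda\,\rceil$, $L=2\lceil n/(8b)\rceil$ and $V=2^{k+2}\lceil2\log\lambda\rceil$. Extend the protocol beyond level $n$ by further random functions. For $1\le i\le4b$, \emph{stream} $i$ runs the protocol for $D=L+V$ levels, beginning at level $(i-1)L+1$ in the all-zero state.

Streams $i$ and $i+1$ share $V$ levels. While their states differ, their bits agree independently with probability $1/2$, and $k$ consecutive agreements make the states equal. The mean waiting time for such a run is below $2^{k+1}$, so each group of $2^{k+2}$ trials contains one with probability at least $1/2$. Hence, except with probability $4b/\lambda^2$, every two consecutive streams have merged by the end of their overlap. By induction, the transcript is then given by stream $1$ on the levels up to $L+V$, and by stream $i+1$ on the levels in $(iL+V,(i+1)L+V]$.

It remains to run the streams over the channel. There are two cases.
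\begin{enumerate}
\item If $D<\lambda^4$, run them directly in epochs. Each epoch fails with probability at most $\lambda^{-10}$, so some epoch fails with probability $O(\lambda^{-6})$.

\item If $D\ge\lambda^4$, first encode each stream by Lemma~\ref{le:outer} with $\xi=1/\lambda$, and mask every bit with a fresh shared uniform bit. By Markov's inequality, a given stream has more than a fraction $\xi$ of its bits in failed epochs with probability at most $\lambda^{-9}$.

The masks make the flip pattern independent of the protocol and of the coins of the outer code. Indeed, fix everything except the masks. The masked messages determine the flip pattern through the scheme of Lemma~\ref{le:pipe}. The flip pattern determines the unmasked messages, and hence the masks. So the map from masks to masked messages is a bijection, and the masked messages are uniform whatever was fixed. Lemma~\ref{le:outer} therefore applies, and each stream fails with probability at most $\lambda^{-9}+2^{-\Omega(\lambda^3)}$.
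\end{enumerate}
For large $\lambda$ the total error is at most $1/\lambda$. We have $4bD=n+O(n\log\lambda/\sqrt\lambda)$ and $D=O(n/\sqrt\lambda)$, and the outer code multiplies $D$ by $1+O(1/\sqrt\lambda)$. By \eqref{eq:epochs}, $N\le n/C+O(n\log\lambda/\sqrt\lambda)$, as claimed.

\section{Building Blocks for the Converses}
From now on, fix a deterministic scheme with error at most $\delta\le1/2$. Let $\kappa\le k$ be a multiple of four, and put $M=2^\kappa$ and $\Lambda=n/M$. We assume that
\begin{equation}\label{eq:standing}
\Lambda\text{ exceeds a large constant},\qquad M\ge(\log\Lambda)^{30}.
\end{equation}
The notation $o(1)$ refers to $\Lambda\to\infty$, which forces $M\to\infty$, and is uniform in everything else except $\eps$. Set
\[
m=\lceil\log\Lambda\rceil,\qquad \ell=\Big\lfloor\frac M{2000m}\Big\rfloor,\qquad \eta=\frac1{1000},\qquad c_0=\frac\eps7 .
\]
To avoid boundary cases, add independent uniform functions $F_t$ for $t>n$, which the scheme does not use.

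\subsection{What an Observer Knows}
A \emph{record} is a sequence $T_0,\ldots,T_N$ in which $T_0$ is independent of $F$, each $T_j$ determines $T_{j-1}$ and $Y_j$, and the following hold.
\begin{itemize}
\item[(R1)] For each value of $T_j$, its probability given $F$ is a function of $F^A$ times a function of $F^B$.
\item[(R2)] The transition probability from $T_{j-1}$ to $T_j$ given $F$ varies with $F$ by a factor of at most $3/\eps$.
\end{itemize}
For any adaptive scheme, $T_j=(Y_1,\ldots,Y_j)$ is a record.

By (R1), $F^A$ and $F^B$ are independent given $T_j$. They remain so if we also condition on $F_{<t}$, and then on a stretch $X_t,\ldots,X_u$ or on further functions. The reason is that each of these conditions is an event for Alice intersected with an event for Bob. We call this the \emph{product property}.

Define
\[
p_{t,s}(j)=\Pr(F_t(s)=1\mid T_j,F_{<t}),\qquad K_{t,s}(j)=1-h(p_{t,s}(j)).
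\]
By the product property, these depend only on $T_j$ and on the earlier functions \emph{of the owner of level $t$}. In the filtration $\mathcal G^t_j=\sigma(T_j,F_{<t})$, the process $p_{t,s}$ is a martingale and $K_{t,s}$ is a submartingale starting at zero. For the cell on the path we write $p_t$ and $K_t$, and put $q_t=\min(p_t,1-p_t)$.

A cell is \emph{exposed by time $j$} if $|p_{t,s}(i)-1/2|>\eta$ for some $i\le j$. Let $\rho_t$ be the time at which $(t,S_t)$ becomes exposed. On the event $\mathcal U_t$ that this never happens, put $\rho_t=N$. Let $\omega_t$ be the number of cells of level $t$ that are off the path and are exposed by time $N$. As in the pointer-jumping argument of \cite{KR}, information about cells off the path is wasted. We measure it by
\[
\Omega_t=I(F_t;T_N\mid F_{<t},X_t),\qquad \Omega_{\rm tot}=\sum_{t\le n}\Omega_t .
\]
For $t>n$ we have $\omega_t=\Omega_t=0$.

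\begin{lemma}\label{le:basic}
For every record and $1\le t\le n$:
\begin{itemize}
\item[(a)] $\E K_t(N)\ge1-h(\delta)$, $\Pr(\mathcal U_t)\le2h(\delta)$, and $\Omega_{\rm tot}\le I(F;T_N)-n+nh(\delta)$.
\item[(b)] $\E\omega_t\le\Omega_t/\eta^2$.
\item[(c)] $q_t(j)\ge c_0$ for all $j\le\rho_t$.
\item[(d)] $\E K_{t+1}(\rho_t)\le\Omega_{t+1}/c_0$.
\item[(e)] If $\alpha\le N$ is a stopping time of $\mathcal G^t$, then
\[
\E\big[q_t(\alpha)\,;\ \text{some cell of level $t+1$ is exposed by time }\alpha\big]\le\E\omega_{t+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $T_N$ and $F_{<t}$, the bit $X_t$ is independent of the input of the party that does not own it. That party recovers $X_t$ with error at most $\delta$, so $H(X_t\mid T_N,F_{<t})\le h(\delta)$ by Fano's inequality. This is the first claim. The second follows because $K_t(N)\le1/2$ on $\mathcal U_t$. The third follows from the chain rule $I(F;T_N)=\sum_t(\E K_t(N)+\Omega_t)$.

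(b) Subadditivity of entropy gives
\begin{equation}\label{eq:off}
\Omega_t=2^k-1-H(F_t\mid T_N,F_{<t},X_t)\ge\E\sum_{s\ne S_t}K_{t,s}(N).
\end{equation}
Condition on $F_{<t}$, use $1-h(p)\ge(p-1/2)^2$, and apply Doob's maximal inequality to each cell.

(c) Before time $\rho_t$, both values of $X_t$ have probability at least $1/2-\eta$. By (R2), one step multiplies a posterior probability by at least $\eps/3$.

(d), (e) Given $\mathcal G^t_\alpha$, the numbers $K_{t+1,s}(\alpha)$ and the cells of level $t+1$ exposed by time $\alpha$ are fixed, since they do not depend on $F_t$. The state $S_{t+1}$ contains $X_t$, so each fixed cell of level $t+1$ is off the path with conditional probability at least $q_t(\alpha)$. This proves (e). For $\alpha=\rho_t$ it gives
\[
c_0\,\E\sum_sK_{t+1,s}(\rho_t)\le\E\sum_{s\ne S_{t+1}}K_{t+1,s}(\rho_t).
\]
By optional stopping and \eqref{eq:off}, the right side is at most $\Omega_{t+1}$.
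\end{proof}

\subsection{Random Protocols Spread Quickly and Merge Slowly}
Let $P$ be one of the parties. The \emph{$P$-walk from level $a$} starts in the state $S_a$, computes the bits of $P$ from $F$, and replaces the other party's bits by fair coins. Let $\pi^P_{a,u}$ be the law of its state at level $u$, given $F$. Call level $a$ \emph{regular} if, for both choices of $P$:
\begin{itemize}
\item[(i)] $\pi^P_{a,u}(s)\le M^{-0.7}$ for all $s$ and all $u\in[a+2\kappa,a+4\kappa)$;
\item[(ii)] every set of states at level $a+2\kappa$ that the next $\ell$ functions map to a single state has $\pi^P_{a,a+2\kappa}$-measure at most $1/100$.
\end{itemize}

\begin{lemma}\label{le:regular}
Each level is regular with probability at least $1-\Lambda^{-2}$.
\end{lemma}

\begin{proof}
Condition on $S_a$, which is independent of the functions from level $a$ on. Consider first a walk whose bits are all fresh fair coins, except at up to $m$ prescribed states on each level of $P$, where the bit is prescribed. At a level $u\ge a+\kappa$, each state has probability at most $M^{-1/2}$, because $\kappa/2$ of its last $\kappa$ bits belong to the other party.

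For $u\ge a+2\kappa$, split the $\kappa$ levels before $u$ into two halves. The first half shows a given word with probability at most $M^{-1/2}+(\kappa m/2)M^{-1/2}$, where the second term bounds the chance of visiting a prescribed state there. The second half contains $\kappa/4$ coins of the other party. So each state at level $u$ has probability at most
\begin{equation}\label{eq:forced}
\kappa mM^{-3/4}\le M^{-0.71},
\end{equation}
where we used \eqref{eq:standing}.

Now run $m$ $P$-walks with the same $F$ and independent coins. Reveal them one after another, revealing an entry of $F$ only when it is used. Given the earlier walks, each walk is of the kind just considered. Hence
\[
\E\sum_s\pi^P_{a,u}(s)^m\le M^{-0.71(m-1)}.
\]
By Markov's inequality, (i) fails for $P$ with probability at most $2\kappa M^{0.71-0.01m}=o(\Lambda^{-2})$.

For (ii), let the $m$ walks follow $F$ on all of the $\ell$ levels starting at $a+2\kappa$. On these levels a new walk uses fresh bits until it first shares a state with an earlier walk. We may therefore bound the chance of such a meeting using a walk with no prescribed states from level $a+2\kappa$ on. For that walk \eqref{eq:forced} holds, and from level $a+3\kappa$ on each state has probability at most $1/M$. The chance of a meeting is thus at most
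\[
m\kappa M^{-0.71}+m\ell/M\le1/1000 .
\]
So all $m$ walks end in one state with probability at most $1000^{1-m}$. If (ii) fails, they do so with conditional probability at least $100^{-m}$. Therefore (ii) fails for $P$ with probability at most $1000\cdot10^{-m}=o(\Lambda^{-2})$.
\end{proof}

\subsection{Nearly Sorted Sequences}
Call a level $t\le n$ \emph{overtaken} if, for some $1\le d\le\min(\ell,n-t)$, at least half of the levels $u\in(t,t+d]$ have $\rho_u<\rho_t$. Let $Q$ be the number of overtaken levels. The next lemma is a local form of a known estimate of the distance to monotonicity \cite{GJKK,EJ}.

\begin{lemma}\label{le:sort}
After at most $2Q$ terms are deleted, $\rho_1,\ldots,\rho_n$ is a concatenation of at most $1+2Q/\ell$ nondecreasing runs.
\end{lemma}

\begin{proof}
Keep the first level that is not overtaken. Having kept $t$, look in $(t,\min(t+\ell,n)]$ for the first $u$ that is not overtaken and has $\rho_u\ge\rho_t$. If there is one, keep it and delete the levels in between. Otherwise delete this whole interval, and start a new run at the next level that is not overtaken, if any.

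In each of these deleted intervals, every level $v$ is overtaken or has $\rho_v<\rho_t$. Fewer than half are of the second kind, since $t$ is not overtaken. All other deleted levels are overtaken. So at most $2Q$ levels are deleted, and every new run is preceded by its own $\ell/2$ overtaken levels.
\end{proof}

\section{The Transcript Is Exposed Almost in Order}
Both converses rest on the following proposition. Together with Lemma~\ref{le:sort}, it says that each additional run costs on the order of $\ell$ wasted bits, however the scheme codes.

\begin{proposition}\label{pr:order}
For every record, $\E Q=O(\Omega_{\rm tot}+n/\Lambda^2)$.
\end{proposition}

\begin{proof}
Fix $t$, and let $\mu$ be the conditional probability given $\mathcal G^t_{\rho_t}$. In this proof ``exposed'' means exposed by time $\rho_t$. Under $\mu$ the two inputs are independent, and the exposed cells of a level are determined by its owner's earlier functions. Given the functions below its level and the other party's entire input, an unexposed cell takes each value with probability in $[1/2-\eta,1/2+\eta]$. Under the same conditioning, $X_t$ takes each value with probability at least $c_0$.

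Let $G=\lceil M^{0.4}\rceil$ and $r=4\kappa G$, so that $r<\ell$. Divide $(t,t+r]$ into $G$ \emph{segments} $[a_i,a_i+4\kappa)$. Let $\mathcal N_i$ be the event that $a_i$ or $a_i+2\kappa$ is not regular. Put $\beta=c_0/32$, and let $\mathcal M_t$ be the event that
\[
\omega_{t+1}+\cdots+\omega_{t+d}\ge\beta d\quad\text{for some }1\le d\le\ell .
\]
With $\psi_i=(1/2+\eta)^{\lfloor\min(i-1,\kappa)/2\rfloor}$, define
\begin{align*}
\Psi_t&=\sum_{i=1}^r\psi_i\omega_{t+i}+\mathbf 1_{\mathcal M_t}+\frac1G\sum_{i=1}^G\mathbf 1_{\mathcal N_i},\\
\Gamma_t&=\sum_{u=t}^{t+\ell}\big(2^k-1-H_\mu(F_u\mid F_{<u},X_u)\big)\ \ge0 .
\end{align*}
Call $\mu$ \emph{good} if $\E_\mu\Psi_t\le c_1$ and $\Gamma_t\le M$. Here $c_1\le1/100$ is a small absolute constant, chosen in Step 2.

\medskip\noindent\emph{Step 1: $\mu$ is good for most $t$.}
For $i>\kappa$ we have $\psi_i\le M^{-0.49}$, and $rM^{-0.49}=o(1)$. So $\sum_{i\le r}\psi_i=O(1)$, and there is an absolute constant $i_0$ with $\sum_{i_0<i\le r}\psi_i\le1/100$.

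Next, $\sum_t\mathbf 1_{\mathcal M_t}\le\beta^{-1}\sum_u\omega_u$. To see this, take the least $t$ for which $\mathcal M_t$ holds, charge the levels in $[t,t+d)$ to a witnessing interval $(t,t+d]$, and continue from $t+d$. The witnessing intervals are disjoint.

Finally, $\E\Gamma_t\le\sum_{u=t}^{t+\ell}\Omega_u$, since $T_{\rho_t}$ is a function of $T_N$ and $F_{<t}$. Markov's inequality, Lemma~\ref{le:basic}(b) and Lemma~\ref{le:regular} now give
\begin{equation}\label{eq:bad}
\sum_{t\le n}\big(\Pr(\mu\text{ is not good})+\Pr(\mathcal M_t)\big)=O(\Omega_{\rm tot}+n/\Lambda^2).
\end{equation}
In the remaining steps $\mu$ is good.

\medskip\noindent\emph{Step 2: the path usually avoids exposed cells for $r$ levels.}
Say that there is a \emph{hit} at $u$ if $(u,S_u)$ is exposed. Let $\mathcal D$ be the event that there is no hit in $(t,t+r]$, and let $f_i$ be the $\mu$-probability that the first hit after $t$ is at $u=t+i$.

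A first hit at $u$ requires that level $u$ has an exposed cell, and that $u-1$ either equals $t$ or is not a hit. These conditions are determined by $F_{<u-1}$. When they hold, the randomness of $X_{u-1}$ leaves that cell off the path with probability at least $c_0$. Hence $f_i\le\E_\mu\omega_u/c_0$.

For a second bound, condition on the input of the owner of $u$. To reach a given state with no earlier hit, the path needs prescribed values from $\lfloor\min(i-1,\kappa)/2\rfloor$ unexposed cells of the other party. This has probability at most $\psi_i$. Level $u$ has at most $1+\omega_u$ exposed cells, so $f_i\le\psi_i(1+\E_\mu\omega_u)$.

Use the first bound for $i\le i_0$ and the second for $i>i_0$. If $c_1$ is small enough,
\begin{equation}\label{eq:nohit}
\mu(\mathcal D^c)\le1/100+O(c_1)\le1/50 .
\end{equation}
The constant in $O(c_1)$ involves $1/c_0$, so the choice of $c_1$ does depend on $\eps$, but on nothing else.

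\medskip\noindent\emph{Step 3: neither party can locate the path.}
Suppose that one party, using its own input and independent coins, names at most one cell $(\hat u,\hat s)$ with $t<\hat u\le t+\ell$. We claim that it names a cell on the path with $\mu$-probability at most $1/10$. By symmetry let the party be Alice. A correct guess with $\hat u\le t+r$ implies $\mathcal D^c$, so consider guesses with $\hat u>t+r$.

Fix a segment $i$ and write $a=a_i$. Let $\Phi$ consist of Bob's functions on $[a+4\kappa,t+\ell]$, and let $\Xi=(X_t,\ldots,X_{a-1})$, which has at most $r$ bits. We will show that, for a typical segment, Bob's bits in its second half look like fair coins to Alice even if she is told $\Phi$ and $\Xi$. Put
\[
\Delta_i=2\kappa\,2^k-H_\mu\big(F^B_{[a,a+4\kappa)}\mid\Phi\big).
\]
By the chain rule, taken from the last segment backwards, $\sum_i\Delta_i$ is at most the divergence of $(F_t,\ldots,F_{t+\ell})$ from uniform under $\mu$. Thus
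\begin{equation}\label{eq:deficit}
\sum_i\Delta_i\le\ell+1+\Gamma_t\le2M .
\end{equation}
For a level $u$ of Bob in the segment, let
\[
p'_{u,s}=\mu\big(F_u(s)=1\mid\Phi,\Xi,F^B_{[a,u)}\big).
\]
By the product property, conditioning on $F^A$ as well does not change $p'_{u,s}$. The chain rule and subadditivity give $\sum_{u,s}\E_\mu[1-h(p'_{u,s})]\le\Delta_i+r$. Call a cell \emph{biased} if $|p'_{u,s}-1/2|>\kappa^{-2}$. The expected number of biased cells is then at most $\kappa^4(\Delta_i+r)$.

Condition on $F^B$ and $F_{<a}$. This fixes the biased cells and the laws $\pi^B_{a,u}$. Until the first hit, each bit of Alice takes either value with probability at most $1/2+\eta$. Summing over her possible bit sequences,
\[
\mu(S_u=s,\ \mathcal D\mid F^B,F_{<a})\le(1+2\eta)^{2\kappa}\pi^B_{a,u}(s)\le M^{0.01}\pi^B_{a,u}(s).
\]
By property (i), the path therefore meets a biased cell in the second half of the segment with probability at most
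\[
e_i=\mu(\mathcal D^c)+\mu(\mathcal N_i)+\kappa^4M^{-0.69}(\Delta_i+r).
\]

Now let $\mathcal H$ consist of $F^A$, Alice's coins, $\Phi$, $\Xi$ and $F^B_{[a,a+2\kappa)}$. It determines her guess, the state $S_{a+2\kappa}$, and the set $\Sigma$ of states at level $a+4\kappa$ that lead to $(\hat u,\hat s)$. We take $\Sigma$ empty if she makes no guess beyond level $t+r$.

Given $\mathcal H$, reveal Bob's $\kappa$ functions in the second half one at a time. At level $u$ his bit is Bernoulli$(p'_{u,S_u})$ given the past. Couple it to a bit that is fair given the past and differs from it with probability $|p'_{u,S_u}-1/2|$. These fair bits are i.i.d.\ and independent of $\mathcal H$. They all agree with Bob's bits except with probability $e_i+\kappa\cdot\kappa^{-2}$.

Driven by the fair bits, the state at level $a+4\kappa$ has conditional law $\pi^A_{a+2\kappa,a+4\kappa}$. By property (ii), this law gives $\Sigma$ measure at most $1/100$ outside $\mathcal N_i$. Altogether, Alice is correct with probability at most
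\[
\mu(\mathcal D^c)+e_i+1/\kappa+1/100+\mu(\mathcal N_i).
\]
Average over $i$ and use \eqref{eq:nohit} and \eqref{eq:deficit}. The result is at most
\[
2/50+2c_1+1/100+1/\kappa+3\kappa^4M^{-0.09}\le1/10 ,
\]
which proves the claim.

\medskip\noindent\emph{Step 4: overtaking forces waste.}
Let $\mathcal B$ be the event that, for some $1\le d\le\ell$, at least $d/8$ levels in $(t,t+d]$ belong to Bob and have an exposed cell. It depends only on $F^B$. On $\mathcal B$, let Bob take the least such $d$, choose one of those levels uniformly, and name an exposed cell in it. Outside $\mathcal M_t$, fewer than $\beta d\le d/16$ of his choices are wrong. Step 3 gives $(\mu(\mathcal B)-c_1)/2\le1/10$, so $\mu(\mathcal B)\le1/2$.

Let $\mathcal A$ be the event that, for some $1\le d\le\ell$, at least $d/4$ levels in $(t,t+d]$ belong to Alice and have an exposed cell. Fix $F^A\in\mathcal A$, such a $d$, and one exposed cell in each of those levels. Call such a level $u$ \emph{free} if $u-1=t$ or level $u-1$ has no exposed cell. Outside $\mathcal B$ there are at least $d/8$ free levels. Since $\mathcal B$ is independent of $F^A$, their expected number is at least $d/16$.

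Whether $u$ is free is determined by $F_{<u-1}$. If it is, its chosen cell is off the path with conditional probability at least $c_0$. So the number of chosen cells off the path has mean at least $c_0d/16=2\beta d$. It never exceeds $d$, so it is at least $\beta d$ with probability at least $\beta$, and then $\mathcal M_t$ holds. Hence $\mu(\mathcal A)\le\mu(\mathcal M_t)/\beta$.

If $t$ is overtaken, then $\mathcal A$ or its counterpart for Bob occurs. Therefore
\[
\Pr(t\text{ is overtaken})\le\Pr(\mu\text{ is not good})+(2/\beta)\Pr(\mathcal M_t),
\]
and \eqref{eq:bad} completes the proof.
\end{proof}

\section{First Converse: A Predetermined Order of Speakers}
We prove the lower bounds of Theorem~\ref{th:redundancy}. Suppose first that $2^k\ge(\log\lambda)^{31}$. Take $\kappa=4\lfloor k/4\rfloor$ and $\delta=1/\lambda$. Then $\lambda\le\Lambda\le8\lambda$ and \eqref{eq:standing} holds. We will show that the noise makes one party deliver more information than the other over short periods. This is of use only if many pairs of consecutive levels are exposed in different periods.

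\subsection{A Record with Hints about the Noise}
Lemma~\ref{le:basic}(a), applied to the channel outputs, gives $N\ge n/2$. Divide the uses into $M$ consecutive \emph{windows}, each of length at least $\lfloor\Lambda/2\rfloor$. In window $w$ let Alice speak $L^A_w$ times and Bob $L^B_w$ times. Call the party that speaks more the \emph{leader}, breaking ties arbitrarily. Let $L_w$ be the number of the leader's uses, and let $z$ be the noise vector on them, of Hamming weight $|z|$.

Using independent randomness, draw a \emph{hint} $\theta_w\in\{\pm1\}$ with
\[
\Pr(\theta_w=1\mid z)=\tfrac12+\tfrac14\varphi(z),\qquad \varphi(z)=\mathbf 1\{|z|\le\eps L_w\}-\Pr(|z|\le\eps L_w).
\]
The hint is uniform, and $\Pr(z\mid\theta_w)=\Pr(z)(1+\theta_w\varphi(z)/2)$. Let $T_j$ consist of $Y_1,\ldots,Y_j$ and the hints of all windows that begin at or before use $j+1$. The hints serve only the analysis, and the scheme is unchanged.

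This is a record. Given the outputs, the leader's noise so far is a function of the leader's input, which gives (R1). Given the hint and the earlier noise, each noise value has probability at least $\eps/3$, which gives (R2).

The divergence of $\Pr(z\mid\theta_w=\theta)$ from $\Pr(z)$ is at most one, and $-\log\Pr(z)$ is affine in $|z|$. Therefore
\[
H(z\mid\theta_w=\theta)\ge L_wh(\eps)-\theta v_w-1,\qquad v_w=\tfrac12\log\tfrac{1-\eps}{\eps}\cdot\E(\eps L_w-|z|)_+ .
\]
By the central limit theorem, $v_w\ge c_2\sqrt\Lambda$ for a constant $c_2>0$. Define the \emph{budget} of party $P$ in window $w$ to be $L^P_wC$, plus $\theta_wv_w+1$ if $P$ is the leader.

Let window $w$ be $(j_0,j_1]$, and condition on $\theta_w=\theta$ throughout the next display. The chain rule and the product property give
\begin{align}
\sum_{t\text{ odd}}\E[K_t(j_1)-K_t(j_0)]&\le\sum_{t\text{ odd}}I(F_t;T_{j_1}\mid T_{j_0},F_{<t})\nonumber\\
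&=I(F^A;T_{j_1}\mid T_{j_0},F^B)\ \le\ \text{Alice's budget}.\label{eq:budget}
\end{align}
For the last step, note that Bob's uses and the next hint contribute nothing. Alice's uses contribute at most $L^A_w$ minus the entropy of her noise vector. The same holds for Bob.

Summing the mutual informations over both parties and all windows gives $I(F;T_N)\le NC+M$. Put
\[
W=NC+M-n+nh(\delta).
\]
By Lemma~\ref{le:basic}(a), $\Omega_{\rm tot}\le W$. Also, the nonnegative gaps between the two ends of \eqref{eq:budget}, averaged over the hints and summed over parties and windows, total at most $W$.

\subsection{Counting Changes of Window}
For a use $j$ in window $w$, let $\sigma_j=\theta_w$ if Alice leads and $\sigma_j=-\theta_w$ if Bob leads. This sign is determined by $T_{j-1}$. Define
\[
\chi_t=\E\sum_{j=1}^N\sigma_j\big(K_t(j)-K_t(j-1)\big).
\]
The sign times the difference between Alice's and Bob's budgets has mean $v_w$. So \eqref{eq:budget} yields
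\begin{equation}\label{eq:imbalance}
\sum_{t\le n}(-1)^{t+1}\chi_t\ge\sum_wv_w-W\ge c_2n/\sqrt\Lambda-W .
\end{equation}

We now bound the left side from above. Let $\tau_t$ be the end of the window containing $\rho_t$, and let $B$ be the number of $t<n$ with $\tau_t\ne\tau_{t+1}$. Both $\rho_t$ and $\tau_t$ are stopping times of $\mathcal G^t$. Split the sum defining $\chi_{t+1}$ at these two times.

On the middle part the sign is constantly $\sigma_{\tau_t}$. The signs are predictable and $K_{t+1}$ is a submartingale in $[0,1]$. So the means of the first and last parts are at most $\E K_{t+1}(\rho_t)$ and $\E[1-K_{t+1}(\tau_t)]$ in absolute value. Hence
\begin{equation}\label{eq:chi}
|\chi_{t+1}-\E\sigma_{\tau_t}|\le2\E K_{t+1}(\rho_t)+2\E h(q_{t+1}(\tau_t)).
\end{equation}
The first terms on the right sum to $O(W)$ by Lemma~\ref{le:basic}(d).

For the second terms, let $t\le n-2$. Level $t+2$ has a cell exposed by time $\tau_t$ unless $\mathcal U_{t+2}$ holds or $\tau_{t+2}\ne\tau_t$. Apply Lemma~\ref{le:basic}(e) to level $t+1$, then parts (a) and (b) and Jensen's inequality. Provided that $W\le\eta^2n/2$, this gives
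\[
\sum_{t\le n-2}\E h(q_{t+1}(\tau_t))\le nh\Big(\frac W{\eta^2n}\Big)+2nh(\delta)+2\E B .
\]
Pairing consecutive levels gives $|\sum_{t\le n-2}(-1)^t\sigma_{\tau_t}|\le2B+1$. Along a nondecreasing run of $\rho_t$ the window changes at most $M-1$ times. So Lemma~\ref{le:sort} and Proposition~\ref{pr:order} give
\[
\E B\le4\E Q+M(1+2\E Q/\ell)\le n/\Lambda+O\big((W+n/\Lambda^2)\log\Lambda\big).
\]
Combining these estimates with \eqref{eq:imbalance} and \eqref{eq:chi}, either $W>\eta^2n/2$ or
\[
\frac{n}{\sqrt\Lambda}=O\Big(W\log\Lambda+nh\Big(\frac W{\eta^2n}\Big)+\frac{n\log\Lambda}\Lambda\Big).
\]
In both cases $W\ge c_3n/(\sqrt\Lambda\log\Lambda)$ for a constant $c_3>0$. Since $M+nh(\delta)=O(n\log\Lambda/\Lambda)$, a bound of the same order holds for $NC-n$. This is the first lower bound of Theorem~\ref{th:redundancy}.

\subsection{Small Orders}
If $2^k<(\log\lambda)^{31}$, it suffices to prove $NC-n\ge c\sqrt n$, and the usual dispersion argument does so. Given the channel outputs, the two parties' answers are independent. They therefore agree with probability at most that of Alice's most likely answer. An observer who outputs that answer errs with probability at most $2\delta$.

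Let $\imath$ be the sum over all uses of $\log(2-2\eps)$ if $Z_j=0$ and $\log(2\eps)$ if $Z_j=1$. Then $2^\imath$ is the likelihood ratio with respect to a channel of crossover probability $1/2$. Over that channel the observer is right with probability $2^{-n}$, because the transcript is uniform. Consequently
\[
1-2\delta\le\Pr(\imath>n-3)+1/8 .
\]
For large $\lambda$ this gives $\Pr(\imath>n-3)\ge3/4$, and in particular $N\ge n-3$. Since $\imath$ is a sum of $N$ i.i.d.\ terms with mean $C$ and positive variance, the central limit theorem gives $NC-n\ge c\sqrt n$. Theorem~\ref{th:redundancy} is proved.

\section{Second Converse: Feedback and an Adaptive Order}
We prove Theorem~\ref{th:threshold}(b). An adaptive scheme can give extra uses to whichever party falls behind, so a different source of loss is needed. Near the threshold the scheme can afford only one run. It must then convey the bits essentially one at a time, and a single bit cannot be conveyed at capacity.

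Choose a large constant $\Lambda_1\ge2^a$, and let $\kappa$ be the largest multiple of four with $2^\kappa\le n/\Lambda_1$. Then $\kappa\le k$ and $\Lambda_1\le\Lambda<16\Lambda_1$, and \eqref{eq:standing} holds for large $n$. Choose $\gamma\in(0,1/2)$ with $\gamma+h(\gamma)\le(16\Lambda_1)^{-2}$.

Suppose that an adaptive scheme has error at most $\delta=\gamma$ and $NC<(1+\gamma)n$. Use the record $T_j=(Y_1,\ldots,Y_j)$, for which $I(F;T_N)\le NC$. Lemma~\ref{le:basic}(a) and Proposition~\ref{pr:order} give
\begin{equation}\label{eq:small}
\Omega_{\rm tot}\le n/\Lambda^2,\qquad\E Q=O(n/\Lambda^2).
\end{equation}

The posterior $p_t$ moves only when the owner of $t$ speaks. In such a use, the conditional mean increase of $K_t$ is the mutual information between $X_t$ and the output, which is at most $C$. Equality requires the channel input to be both uniform and a function of $X_t$, so it requires $p_t=1/2$. By compactness there is $c_4\in(0,1)$, depending only on $\eps$, such that the increase is at most $C-c_4$ whenever $|p_t-1/2|\ge\eta$.

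Fix $2\le t\le n-1$ and a large integer constant $D$. Let $\alpha=\rho_{t-1}$. Let $\alpha'$ be the first time at which some cell of level $t+1$ is exposed, or $N$ if there is none, and put $\alpha^*=\max(\alpha,\alpha')$. All three are stopping times of $\mathcal G^t$. Count the uses in $(\alpha,\alpha^*]$ in which the owner of $t$ speaks, stopping the count when it reaches $D$. Denote the count by $N_t$.

Write $\zeta_t$ for nonnegative quantities, possibly different at each occurrence, whose average over $t$ is $o(1)$. By \eqref{eq:small} and Lemma~\ref{le:basic}(d), $\E K_t(\alpha)\le\zeta_t$. By parts (a), (b) and (e), $\E q_t(\alpha')\le\zeta_t$. Hence $\E K_t(\alpha^*)\ge\E K_t(\alpha')\ge1-\zeta_t$.

By the inequalities of Doob and Markov, with probability $1-\zeta_t$ the cell $(t,S_t)$ is not exposed by time $\alpha$, and $q_t(\alpha^*)<c_0$. On this event Lemma~\ref{le:basic}(c) shows that $\alpha<\rho_t<\alpha^*$, and that $p_t$ moves again in $(\rho_t,\alpha^*]$. The owner's first use after $\rho_t$ starts with $|p_t-1/2|>\eta$, and it is among the counted uses if $N_t<D$.

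The counted uses raise $K_t$ by at least $1-\Pr(N_t=D)-\zeta_t$ in expectation. Summing the conditional mean increases, we obtain
\[
C\,\E N_t\ge(1+c_4)\big(1-\Pr(N_t=D)\big)-\zeta_t .
\]
Now use $\Pr(N_t=D)\le\E N_t/D$. Taking $D$ large in terms of $\eps$, and then $\Lambda_1$ large, gives
\begin{equation}\label{eq:long}
C\sum_t\E N_t\ge(1+c_4/2)n .
\end{equation}

On the other hand, if $Q<\ell/2$ then Lemma~\ref{le:sort} leaves a single run. Consider the levels $t$ of one party for which both $t-1$ and $t+1$ are kept. Their intervals $(\rho_{t-1},\rho_{t+1}]$ are disjoint, and they contain the counted uses because $\alpha'\le\rho_{t+1}$. At most $4Q$ levels have a deleted neighbor. So by \eqref{eq:small},
\[
\sum_t\E N_t\le N+4D\,\E Q+Dn\Pr(Q\ge\ell/2)\le N+O(n\log\Lambda/\Lambda).
\]
For large $\Lambda_1$, this and $NC<(1+\gamma)n$ contradict \eqref{eq:long}. Theorem~\ref{th:threshold} is proved.

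\section{Remaining Questions}
Our results concern typical protocols. They do not decide whether \emph{every} protocol of a fixed order $k\ge2$ can be simulated at capacity. The two bounds of Theorem~\ref{th:redundancy} differ by a factor of order $\log^2\lambda$ in the main range, and they are proved for error $1/\lambda$ rather than for constant error. Finally, the proof of the $\sqrt{n2^k}$ lower bound tolerates feedback but uses the predetermined order of speakers. Adaptive schemes have the same threshold, and we do not know their redundancy below it.

\end{document}
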